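# Multiscale Poisson Accountant: Composing Arbitrary Finite Mechanisms in Time Near-Linear in Input Size Plus Inverse Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical privacy accountants, such as the Edgeworth Accountant of Wang et al., take time linear in the number $m$ of composed mechanisms, but the user cannot choose their error. Numerical accountants reach any accuracy $\eta$ in $\varepsilon$, but the fastest ones for general heterogeneous compositions take time of order $m/\eta$. This paper makes the costs of input size and accuracy additive. Given arbitrary finite dominating pairs with $N$ outcomes in total, our deterministic algorithm computes a bound $\delta^+$ on the composed privacy curve $\delta$ such that
$$\delta(\varepsilon)\le\delta^+(\varepsilon)\le\delta(\varepsilon-\eta)+\tau\qquad(0\le\varepsilon\le\varepsilon_{\max}).$$
It uses $(N+1/\eta)\cdot\mathrm{poly}(\varepsilon_{\max},\log\frac N{\eta\tau})$ real arithmetic operations. No condition on moments, smoothness, lattice structure or alphabet size is needed. For continuous mechanisms accessed through quantiles and truncated moments, $N$ is replaced by $m/\sqrt\eta$. At each resolution, the algorithm convolves the small privacy losses and replaces the large ones by a compound Poisson variable. We also show that tabulating the distribution function of the privacy loss with the same guarantee and cost would give a near-linear algorithm for exact text-to-pattern Hamming distances.

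*Keywords:* Differential Privacy, Privacy Accounting, Compound Poisson Approximation, Stop-Loss Transform

## 1 Introduction

A privacy accountant computes the differential privacy (DP) guarantee of a sequence of mechanisms from the guarantees of its members. The exact answer is a functional of a sum of independent privacy-loss log-likelihood ratios (PLLRs), and evaluating it is #P-hard [19]. One therefore has to trade accuracy against time.

Wang, Gao, Zhang, Shen, Su and Wu [21] sought an accountant that is both tight and linear-time for $m$ different mechanisms. Their Edgeworth Accountant achieves the running time. With bounded standardized fourth moments, its certified interval for $\delta$ has width of order $m^{-1/2}$, or $m^{-1}$ under a smoothness condition. Such an interval cannot certify a value like $\delta=10^{-10}$ at realistic $m$. Accountants based on the fast Fourier transform (FFT) can, but they handle a grid of about $1/\eta$ points or more for every mechanism.

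We show that polylogarithmically many such grids suffice for the whole composition. If the mechanisms have $N$ outcomes in total and $\varepsilon_{\max}$ is polylogarithmic, accuracy $\eta$ costs $\widetilde O(N+1/\eta)$ operations. In particular, an error of $1/N$ in $\varepsilon$, together with any inverse-polynomial error in $\delta$, costs essentially as much as reading the input.

The main difficulty comes from mechanisms with many outcomes. Two outcomes of the same mechanism never occur together, and tracking this exclusion exactly is as hard as a well-studied string matching problem (Proposition 3.1). A compound Poisson approximation ignores the exclusion. It is fast to compute, but too inaccurate by itself. However, fine features of the loss distribution have little weight in the privacy curve. Our accountant therefore splits the curve into dyadic scales and uses a different partial Poisson approximation at each.

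Section 2 states the main theorem, and Section 3 reduces it to a theorem about sums of independent random variables. Section 4 describes the algorithm, and Section 5 discusses its limitations. Proofs are in the appendices.

### 1.1 Motivating applications

**Federated analytics.** One user may take part in many tasks, each with its own finite-alphabet randomizer. The composition is then long and heterogeneous, and its PLLRs may lie on or near a lattice. Theorem 2.2(a) covers this setting.

**NoisySGD.** If noise levels or sampling rates follow a schedule, each iteration has its own continuous PLLR, which takes large values with small probability. Theorem 2.2(b) covers this setting.

### 1.2 Related work

**Analytical accountants.** The moments accountant [1], the Gaussian approximation [8], the Edgeworth Accountant [21] and the saddle-point accountant [4] are fast, but their certified accuracy is determined by the input. The characteristic-function accountant [22] evaluates every distinct mechanism at every quadrature node. Su, Su and Wang [20] prune these nodes for discrete Gaussian mechanisms.

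**Numerical composition.** Murtagh and Vadhan [19] gave a polynomial-time approximation scheme for $(\varepsilon_i,\delta_i)$-DP mechanisms. FFT accounting [17] was improved to $\widetilde O(m^{3/2}/\eta)$ by Gopi, Lee and Wutschitz [15], whose error criterion we adopt. The closest earlier result is that of Ghazi, Kamath, Kumar and Manurangsi [14]. They obtain $\widetilde O(m/\eta)$ when, roughly, the privacy loss of $j$ of the mechanisms has effective range $\widetilde O(\sqrt{j/m})$. Rare large losses violate this condition. Related algorithms approximate the total variation distance between product distributions to relative error, in time quadratic in $m$ [13], and account for random allocation by a multiscale FFT [12].

| Method | Certified error | Time for $m$ different mechanisms |
|---|---|---|
| Edgeworth [21] | order $m^{-1/2}$ or $m^{-1}$ in $\delta$, under conditions | $O(m)$ |
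| FFT [15] | any $(\eta,\tau)$ | $\widetilde O(m^{3/2}/\eta)$ |
| Evolving discretization [14] | any $(\eta,\tau)$ | $\widetilde O(m/\eta)$, under a range condition |
| **This paper**, explicit input | any $(\eta,\tau)$ | $\widetilde O(N+1/\eta)$ |
| **This paper**, oracle input | any $(\eta,\tau)$ | $\widetilde O(m/\sqrt\eta+1/\eta)$ |

*Table 1. The range of $\varepsilon$ is taken to be polylogarithmic. The first three rows omit the cost of reading the input.*

**Sources of the techniques.** Compound Poisson approximation after centering at a truncated mean is classical [18, 5]. Exponentiating a sum of logarithms speeds up convolution in risk theory [7] and for two-point summands in subset sum [16]. We use Esseen's concentration argument [11] and the gridding idea of the nonuniform FFT [10]. Lemma 4.1 adapts the Bernoulli decomposition and chain argument behind the Kolmogorov–Rogozin inequality; see [3]. Discretizing by interpolating a convex curve is the idea of [9].

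### 1.3 Our contributions

**Additive running time.** We give a deterministic accountant for arbitrary finite mechanisms whose cost is near-linear in $N+1/\eta$ for polylogarithmic $\varepsilon_{\max}$.

**Scale-dependent Poissonization.** We find truncation radii that keep both the cost and the error within budget at every scale.

**Errors that shrink with the tail.** A ranking of the mechanisms by their quantiles bounds each error by a multiple of the true tail probability. This is why the cost depends only polylogarithmically on $1/\tau$.

## 2 Preliminaries and Problem Setup

**Definition 2.1.** For pairs of distributions $(P_i,Q_i)$, $1\le i\le m$, let $P=\prod P_i$ and $Q=\prod Q_i$. The composed privacy curve is
$$\delta(\varepsilon)=\sup_E\{Q(E)-e^\varepsilon P(E)\}=1-\int\min(dQ,e^\varepsilon dP),\qquad\varepsilon\in\mathbb R.$$
The $i$-th null PLLR is $\log(dQ_i/dP_i)$ under $P_i$. It may equal $-\infty$.

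This is the curve of [21, Proposition 3.2]. Its role comes from the following fact.

**Fact 1** ([8, 22])**.** Suppose that, for all neighboring datasets and all earlier outputs, the privacy curve of the $i$-th mechanism is bounded on $\mathbb R$ by that of $(P_i,Q_i)$. Then the curve of the adaptive composition is bounded by $\delta$.

For an asymmetric neighboring relation, one treats both orders and takes the maximum [21, Lemma 3.3].

We consider two input models.

- In the *explicit model*, each pair is a finite list of outcomes with their two probabilities, and $N$ is the total length of the lists.
- In the *oracle model*, the pairs are arbitrary. For each null PLLR we may query the probability of an interval, a quantile, or a moment of any order over a bounded interval. Here we set $N=m$.

Queries, real arithmetic, rounding and elementary functions have unit cost.

**Theorem 2.2.** *Let $\eta,\tau\in(0,1/2)$, $\varepsilon_{\max}\ge0$ and $L=1+\varepsilon_{\max}+\log(N/(\eta\tau))$. A deterministic algorithm outputs a step function $\delta^+$ such that*
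$$\delta(\varepsilon)\le\delta^+(\varepsilon)\le\delta(\varepsilon-\eta)+\tau\qquad\text{for all }\varepsilon\in[0,\varepsilon_{\max}].$$
*It uses*

*(a) $(N+1/\eta)L^{O(1)}$ operations in the explicit model;*

*(b) $(m/\sqrt\eta+1/\eta)L^{O(1)}$ operations in the oracle model.*

Thus $[\delta^+(\varepsilon+\eta)-\tau,\ \delta^+(\varepsilon)]$ is a certified interval for $\delta(\varepsilon)$ when $\varepsilon+\eta\le\varepsilon_{\max}$. Since $\delta$ is 1-Lipschitz, its width is at most $2\eta+2\tau$.

Throughout, $\widetilde O$ hides $L^{O(1)}$, with $\varepsilon_{\max}=0$ in statements that do not involve it. The letters $C,c$ denote positive absolute constants.

## 3 Stop-Loss Transforms of PLLRs

After truncation and rescaling, the problem concerns $S=X_1+\dots+X_m$, where
$$\text{the }X_i\text{ are independent, each lies in an interval of length }1,\text{ and }\textstyle\sum_i\mathrm{Var}X_i\le1.\tag{3.1}$$
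Every bounded variable becomes a null PLLR after a shift, so there is no further structure to use.

The accountants of [14, 15, 21] approximate the distribution function $F$ of $S$. That route meets an obstacle.

**Proposition 3.1.** *Suppose that, for explicit inputs satisfying (3.1), one can tabulate on $\eta\mathbb Z\cap[0,1]$ a function $\widehat F$ with*
$$F(x-\eta)-\tau\le\widehat F(x)\le F(x+\eta)+\tau$$
*in $\widetilde O(N+1/\eta)$ operations. Then the exact Hamming distances between a pattern and all its alignments in a text of length $n$, over any alphabet, can be computed in $n\,\mathrm{polylog}\,n$ operations.*

To our knowledge, no such string algorithm is known; see [2, 6]. We therefore approximate an integral of the tail instead.

**Definition 3.2.** The *stop-loss transform* of $V$ is $\Pi_V(x)=\mathbb E(V-x)_+$. We call $Z$ an *$(\eta,\tau)$-approximation* of $V$ if
$$\Pi_V(x)-\tau\le\Pi_Z(x)\le\Pi_V(x-\eta)+\tau\qquad\text{for all }x.$$

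**Fact 2.** This relation is preserved when an independent variable is added to both $Z$ and $V$. Its parameters add along a chain of approximations. Moreover, for $\Delta\ge0$,
$$\Pi_V(x)-\Pi_V(x+\Delta)\le\Delta\,\mathbb P(V>x)\le\Pi_V(x-\Delta)-\Pi_V(x).\tag{3.2}$$

These statements follow by conditioning and from $\Pi_V(x)=\int_x^\infty\mathbb P(V>y)\,dy$.

**Theorem 3.3.** *Assume (3.1), and let $\eta,\tau\in(0,1/2)$. A deterministic algorithm computes the law of an $(\eta,\tau)$-approximation of $S$. This law is supported on $\widetilde O(1/\eta)$ consecutive points of a grid whose mesh $\gamma\le\eta$ satisfies $1/\gamma=\widetilde O(1/\eta)$. The cost is $\widetilde O(N+1/\eta)$ if the $X_i$ are listed with $N$ atoms in total, and $\widetilde O(m/\sqrt\eta+1/\eta)$ with oracle access.*

### 3.1 Transferring the error bound to the privacy curve

For an integer $\Lambda$, let $\chi$ be the distribution function of $1$ plus the average of $\Lambda$ independent uniform variables on $[0,1]$. It rises from $0$ to $1$ on $[1,2]$. Differentiating one uniform density at a time gives
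$$\|\chi^{(n)}\|_\infty\le(2\Lambda)^n\qquad(0\le n\le\Lambda).\tag{3.3}$$
The privacy curve is governed by the function $\min(e^y,1)=g_0(y)-g_1(y)$, where
$$g_0(y)=1+(e^y-1)(1-\chi(y)),\qquad g_1(y)=(e^y-1)_+(1-\chi(y)).\tag{3.4}$$
The smooth part $g_0$ needs only polylogarithmically many Fourier frequencies. The part $g_1$ is a signed mixture of stop-loss functions. Appendix A.2 uses this decomposition to deduce Theorem 2.2 from Theorem 3.3.

## 4 Multiscale Poisson Accountant

We now turn to Theorem 3.3, starting with explicit inputs. For a large absolute constant $C_0$, choose powers of two $\Lambda$ and $\gamma$ with
$$C_0\log\frac N{\eta\tau}\le\Lambda<2C_0\log\frac N{\eta\tau},\qquad\frac\eta{2\Lambda^{15}}<\gamma\le\frac\eta{\Lambda^{15}}.$$
A quantity is *negligible*, written $\mathrm{negl}$, if it is uniformly bounded by $(N\Lambda/\gamma)^Ce^{-\Lambda}$. The constants $C$ do not depend on $C_0$. We may therefore assume that $\Lambda$ exceeds any absolute constant we need, and that each negligible quantity is at most $\zeta=e^{-\Lambda/2}$.

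### 4.1 Blocks and their envelopes

Let $F_i^{-1}$ be the quantile function of $X_i$. Translate $X_i$ so that $F_i^{-1}(1/2)=0$. A median is within one standard deviation of the mean, so $\sum\mathbb EX_i^2\le2$. Put
$$u_i^+(j)=F_i^{-1}(1-2^{-j}),\qquad u_i^-(j)=-F_i^{-1}(2^{-j}),\qquad2\le j\le2\Lambda.$$
Clip $X_i$ to $[-u_i^-(2\Lambda),u_i^+(2\Lambda)]$. This changes $\Pi_S$ negligibly.

For each $j$ and each sign, sort the indices by decreasing $u_i^\pm(j)$. The *rank* of an index is its best position in these lists. At most $4\Lambda r$ indices have rank at most $r$.

Call the indices of rank at most $\Lambda^6$ *leaders*. For $r=\Lambda^6,2\Lambda^6,4\Lambda^6,\dots$, let *class $r$* consist of the indices with rank in $(r,2r]$. Split it into at most $8\Lambda^7$ *blocks*, each of size at most $k=r/\Lambda^6$. There are at most $8\Lambda^8$ blocks altogether.

Fix a nonempty class $r$. Let $D$ be the sum of the variables of rank at most $r$. Let $u^\pm(j)$ be the $r$-th largest of the values $u_i^\pm(j)$, and set $q(j)=\max(u^+(j),u^-(j))$. For every $i$ in the class,
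$$\mathbb P(\pm X_i>u^\pm(j))\le2^{-j},\qquad\text{and}\qquad r2^{-j}q(j)^2\le2.\tag{4.1}$$
At each quantile level, $D$ contains $r$ summands at least as extreme as any member of the class. The next lemma limits how fast the tail of such a sum can fall.

**Lemma 4.1.** *Let $D$ be a sum of independent variables, $r$ of which satisfy $F_i^{-1}(1-p_1)-F_i^{-1}(p_0)\ge b\ge0$, where $p_0,p_1>0$ and $p_0+p_1\le1$. Put $\lambda=r\min(p_0,p_1)$. If $\ell\ge1$ is an integer and $rp_0\ge32(\Lambda+\ell)$, then for all $x$,*
$$\mathbb P(D>x-\ell b)\le\Big(1+C\sqrt{\Lambda/\lambda}+C(\Lambda+\ell)/\lambda\Big)^\ell\,\mathbb P(D>x)+2e^{-\Lambda}.$$

We apply it with $(b,p_0,p_1)=(u^+(j),\frac12,2^{-j})$ or $(u^-(j),2^{-j},\frac12)$. In both cases $\lambda=r2^{-j}$.

Fix a block $B$ of the class and write $S_B=\sum_{i\in B}X_i$. Define
$$j_0=\log_2(16k),\quad q_0=q(j_0),\quad\varrho=\max_{2\le j\le j_0}q(j)\sqrt{k2^{-j}},\quad d=\sum_{i\in B}\mathbb E[X_i;|X_i|\le q_0].$$
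From (4.1), summing over levels for the last bound, we get
$$q_0\le4\varrho,\qquad\varrho\le2\Lambda^{-3},\qquad\mathbb P(|X_i|>q_0)\le\frac1{8k},\qquad\sum_{i\in B}\mathbb E[X_i^2;|X_i|\le q_0]\le4\Lambda\varrho^2.\tag{4.2}$$

Let $\nu$ be the measure that, for each $j_0\le j\le2\Lambda$, places mass $k2^{1-j}$ at $u^+(j)$ rounded up to $\gamma\mathbb Z$. It is supported on $[0,1]$ and has mass at most $1/4$. The *envelope* of the block is the nonincreasing function
$$\mathcal E(x)=\sum_{n=0}^{2\Lambda}\frac1{n!}(2\nu)^{*n}\big((x-d-\Lambda^2\varrho,\infty)\big).$$
It can be tabulated by FFT in $\widetilde O(1/\gamma)$ operations. Our errors on $B$ will be bounded by multiples of $\mathcal E$. The envelope may be much larger than the tail of $S_B$, but this excess disappears once $D$ is added.

**Lemma 4.2.** *For all $x$, $\ \mathbb E\,\mathcal E(x-D)\le C\,\mathbb P(S_B+D>x-2\Lambda\gamma)+\mathrm{negl}$.*

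### 4.2 Poissonization at a single scale

For $h=\gamma,2\gamma,4\gamma,\dots,2\Lambda$, let $\psi_h(y)=y\,(\chi(y/h)-\chi(y/2h))$. This function takes values in $[0,4h]$ and vanishes outside $(h,4h)$. Telescoping gives
$$(y-2\gamma)_+\mathbf 1\{y\le4\Lambda\}\le\sum_h\psi_h(y)\le y_+.\tag{4.3}$$
By (3.3) and integration by parts, $\widehat\psi_h(t)=\int\psi_h(y)e^{-\mathrm ity}dy$ satisfies
$$|\widehat\psi_h(t)|\le Ch^2\min\Big\{1,\Big(\frac{2\Lambda}{h|t|}\Big)^\Lambda\Big\}.\tag{4.4}$$

Fix $h$. Until the end of this subsection, $i$ ranges over $B$. Set
$$T=\frac{\Lambda^2}h,\qquad a_i=\frac1k+\mathbb E\min(1,T^2X_i^2),\qquad M=1+\sum_ia_i,\qquad\theta=\frac{\gamma\sqrt M}h.$$
Frequencies beyond $T$ contribute negligibly. The number $M$ measures how many summands vary at this resolution, and $\theta$ is the error we can afford in the characteristic function.

**Centers.** Each index receives a *core*, which is an event of probability at least $1/2$, and a center $c_i$. Let $X_i^\circ$ denote $X_i$ conditioned on its core.

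- Index $i$ is *narrow* if $\mathbb P(|X_i|\le1/T)\ge1/2$. Its core is $\{|X_i|\le1/T\}$, and $c_i=\mathbb EX_i^\circ$.
- Otherwise $i$ is *wide*, and $a_i\ge1/2$. Its core is $\{-u_i^-(4)\le X_i\le u_i^+(4)\}$, and $c_i$ is an atom of $X_i^\circ$. We choose it by Lemma 4.3 if $\theta\le1$, and take $c_i=0$ otherwise.

Put $\xi_i=X_i-c_i$. Then $|\xi_i|\le1$. Since $c_i^2\le16\,\mathbb EX_i^2$, we also have $\sum\mathbb E\xi_i^2\le C$. Let $\varphi_i$ be the characteristic function of $X_i$, and define
$$\Gamma_i(t)=1-|\varphi_i(t)|^2,\qquad W_i(t)=\mathbb E(1-\cos t\xi_i),\qquad\Omega=\Big\{|t|\le T:\sum_i\Gamma_i(t)\le8\Lambda\Big\}.$$
The set $\Omega$ contains the peaks of $\prod\varphi_i$ in $[-T,T]$. An Edgeworth expansion describes the peak at the origin. Our centers must match the phases at the other peaks as well, on average.

**Lemma 4.3.** *The Lebesgue measure of $\Omega$ is at most $CT\sqrt{\Lambda/M}$. If $\theta\le1$, one can choose the wide centers in $\widetilde O(N+1/\gamma)$ operations so that*
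$$\int_\Omega\Big(1+\sum_iW_i(t)\Big)dt\le C\Lambda^{3/2}T/\sqrt M.$$

**The surrogate.** Define the radii
$$R_i=\frac{\sqrt{a_i(\mathbb E\xi_i^2+1/k)}}\theta+\frac2T.\tag{4.5}$$
Let $\widetilde X_i$ be $c_i+\xi_i\mathbf 1\{|\xi_i|\le R_i\}$ plus an independent compound Poisson variable. The intensity of the latter is the law of $\xi_i$ restricted to $\{|y|>R_i\}$. With
$$\alpha_i(t)=\mathbb E[1-e^{\mathrm it\xi_i};|\xi_i|\le R_i],\qquad\omega_i(t)=\mathbb E[1-e^{\mathrm it\xi_i};|\xi_i|>R_i],$$
the independent sum $\widetilde S_B=\sum\widetilde X_i$ has characteristic function
$$\widetilde\varphi(t)=e^{\mathrm it\sum c_i}\prod_i(1-\alpha_i(t))\cdot\exp\Big(-\sum_i\omega_i(t)\Big).\tag{4.6}$$
The exponent is a single exponential sum with at most $N+1$ terms. The factors of the product have small total support, because the Cauchy–Schwarz inequality gives
$$T\sum_iR_i\le CT\sqrt M/\theta+2k=C\Lambda^2/\gamma+2k.\tag{4.7}$$

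Let $\mathbb T=\frac\pi{16\Lambda}\mathbb Z\cap[-T,T]$. Our estimate at scale $h$ is $e_h=0$ if $\theta>1$, and otherwise
$$e_h(x)=\frac1{32\Lambda}\sum_{t\in\mathbb T}\widehat\psi_h(t)\widetilde\varphi(t)e^{-\mathrm itx}.\tag{4.8}$$

**Proposition 4.4.** *The values $e_h(x)$ for $x\in\gamma\mathbb Z$ with $|x-\mathbb ES_B|\le3\Lambda$ can be computed to negligible error in $\widetilde O(N+1/\gamma)$ operations. They satisfy*
$$|e_h(x)-\mathbb E\psi_h(S_B-x)|\le C\Lambda^{7/2}\gamma\,\mathcal E(x)+\mathrm{negl}.$$

Neither bound depends on $h$ or $M$. The radii (4.5) are chosen to produce this cancellation.

### 4.3 Implementation

> **Algorithm 1** (Multiscale Poisson Accountant)
>
> 1. Subtract the medians, clip, and form the leaders and blocks.
> 2. For each block $B$:
>    - Compute $\mathcal E$, and $e_h$ for every scale $h$.
>    - On $\mathcal G=\{x\in\gamma\mathbb Z:|x-\mathbb ES_B|\le2\Lambda\}$, set
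>    $$U(x)=\sum_he_h(x-2\gamma)+\Lambda^5\gamma\,\mathcal E(x-2\gamma)+\zeta.$$
>    - Find the largest convex function $\underline U$ on $\mathbb R$ that has slopes in $[-1,0]$ and is at most $U$ on $\mathcal G$.
>    - Let $Z_B$ be the variable on $\mathcal G$ with $\Pi_{Z_B}=\underline U-\min U$.
> 3. Round each leader up to $\gamma\mathbb Z$.
> 4. Convolve the rounded leaders and all the $Z_B$ by FFT, and add back the medians.

**Proposition 4.5.** *Algorithm 1 satisfies Theorem 3.3 for explicit inputs.*

### 4.4 Extension to continuous mechanisms

The same ranking shows that about $\eta^{-1/2}$ atoms suffice for each non-leader, however large $m$ is.

**Proposition 4.6.** *Under (3.1), with oracle access, one can construct in $\widetilde O(m/\sqrt\eta+1/\eta)$ operations independent discrete variables $X_i'$ whose sum is an $(\eta,\tau)$-approximation of $S$. The variables $X_i'/2$ satisfy (3.1).*

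Applying Proposition 4.5 to the $X_i'/2$ and doubling the result gives a $(3\eta,3\tau)$-approximation of $S$. After rescaling $\eta$ and $\tau$, this proves the oracle part of Theorem 3.3.

## 5 Discussion

For explicit mechanisms with $N\ge1/\eta$ and polylogarithmic $\varepsilon_{\max}$, certified accounting costs as much as reading the input, up to logarithmic factors. In this regime the two goals of [21], tightness and linear time, can be met together with no distributional assumption.

The result is theoretical. The powers of $L$ are large and unoptimized, and we have not implemented the algorithm. We count real operations rather than bit operations. As in Fact 1, the dominating pairs must be fixed in advance.

We do not prove that the term $1/\eta$ is necessary when the output may use a nonuniform grid, or that the oracle bound is optimal. Determining the best dependence on $\eta$ for unrestricted alphabets remains open.

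# Appendix

## A Proofs in Section 3

### A.1 Proof of Proposition 3.1

Let $w=1/(2n)$. For each symbol in the text or pattern, form a measure with

- mass $1$ at $0$;
- mass $w$ at $(10n+i)/(100n)$ for each text position $i$ holding the symbol;
- mass $w$ at $(25n-j)/(100n)$ for each pattern position $j$ holding the symbol.

Normalize these measures. The product $A$ of the normalizing constants is at most $e$. The resulting variables satisfy (3.1), with $N\le4n$.

The sum $100nS$ lies in $[34n,36n]$ exactly when its nonzero terms are one text atom and one pattern atom. These come from different variables, hence from different symbols. For each alignment $s$, therefore,
$$\mathbb P(100nS=35n+s)=\frac{w^2}A\,\#\{j:\text{text}_{j+s}\ne\text{pattern}_j\}.$$
Take $\eta=1/(400n)$ and $\tau=1/(100n^2)$. The values of $\widehat F$ midway between consecutive multiples of $1/(100n)$ determine each such probability within $2\tau<w^2/(2A)$. Rounding recovers the counts. ∎

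### A.2 Proof of Theorem 2.2 from Theorem 3.3

**Truncation.** Let $A_i=\{|\log(dQ_i/dP_i)|\le2L\}$ and $p=\prod P_i(A_i)$. Let $X_i$ be the null PLLR conditioned on $A_i$. Define
$$\delta_A(\varepsilon)=1-p\,\mathbb E\min(e^S,e^\varepsilon),$$
with $\delta_A=1$ if $p=0$. This restricts the integral in Definition 2.1 to $\prod A_i$. The complement of $A_i$ is the union of a set of $P_i$-mass at most $e^{-2L}$ and a set of $Q_i$-mass at most $e^{-2L}$. Hence, for all $\varepsilon\le\varepsilon_{\max}$,
$$0\le\delta_A(\varepsilon)-\delta(\varepsilon)\le2me^{\varepsilon_{\max}-2L}\le\tau/2.\tag{A.1}$$
If $p=0$, output $\delta^+=1$.

Let $H_i^2=\int(\sqrt{dP_i}-\sqrt{dQ_i})^2$. We have $P_i(A_i^c)\le4H_i^2$, and $x^2\le CL^2(e^{x/2}-1)^2$ for $|x|\le2L$. Treating $P_i(A_i)\ge1/2$ and $P_i(A_i)<1/2$ separately gives $\mathrm{Var}X_i\le CL^2H_i^2$.

Suppose $\sum\mathrm{Var}X_i$ exceeds a suitable multiple of $L^3$. Then $\sum H_i^2\ge2L$, and
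$$1-\delta(\varepsilon)\le e^{\varepsilon/2}\prod_i(1-H_i^2/2)\le e^{\varepsilon_{\max}/2-L}\le\tau.$$
Again we output $\delta^+=1$. In the remaining case, the $X_i/\sigma$ satisfy (3.1) for $\sigma=CL^{3/2}$.

Use (3.4) with $\Lambda=\lceil CL\rceil$. Fix $K=O(L^2)$ with $K\ge1+\int_0^2|g_1''|$, and set
$$\eta_1=\frac\eta{32K},\qquad\tau_1=\frac{\tau e^{-\varepsilon_{\max}}}{16K}.$$
Theorem 3.3, after rescaling, gives an $(\eta_1,\tau_1)$-approximation $Z$ of $S$. We evaluate the curve at the $\widetilde O(1/\eta)$ multiples of the mesh of $Z$ in $[0,\varepsilon_{\max}]$, using
$$\delta_A(\varepsilon)=1-pe^\varepsilon\big(\mathbb Eg_0(S-\varepsilon)-\mathbb Eg_1(S-\varepsilon)\big).\tag{A.2}$$

**The smooth part.** By Bernstein's inequality, $|S-\mathbb ES|\le\sigma\Lambda$ except with probability $2e^{-\Lambda}$. Multiply the bounded function $g_0$ by a cutoff, built from translates and reflections of $\chi$, that equals $1$ on $[\mathbb ES-\sigma\Lambda-\varepsilon_{\max},\ \mathbb ES+\sigma\Lambda]$. Extend the product periodically, with period $L^{O(1)}$.

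Its $\Lambda$-th derivative is at most $(C\Lambda)^\Lambda$. Truncating its Fourier series at a large multiple of frequency $\Lambda$ therefore leaves $L^{O(1)}$ terms, with error $L^{O(1)}e^{-\Lambda}$. The coefficients are integrals of piecewise exponential polynomials, so they are explicit.

At each of these frequencies, the characteristic function of $S$ costs $O(N)$ operations in the explicit model. In the oracle model, we obtain each factor to accuracy $e^{-2\Lambda}$ from $L^{O(1)}$ moments by Taylor's formula. Thus we compute every $\mathbb Eg_0(S-\varepsilon)$ within $\tau_1$, in $\widetilde O(N+1/\eta)$ operations.

**The part with a kink.** One FFT gives $\mathbb Eg_1(Z-\varepsilon)$ on the whole grid. For every real $y$,
$$g_1(y)=y_++\int_0^2g_1''(u)(y-u)_+\,du.$$
Let $\Delta(\varepsilon)=\Pi_Z(\varepsilon)-\Pi_Z(\varepsilon+\eta_1)$. Definition 3.2 and the convexity of $\Pi_Z$ give $|\Pi_Z(x)-\Pi_S(x)|\le\Delta(\varepsilon)+\tau_1$ for $x\ge\varepsilon$. Consequently,
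$$|\mathbb Eg_1(Z-\varepsilon)-\mathbb Eg_1(S-\varepsilon)|\le K(\Delta(\varepsilon)+\tau_1).$$
By (3.2), we also have $\Delta(\varepsilon)\le2\eta_1\mathbb P(S>\varepsilon-\eta_1)+2\tau_1$.

**Conclusion.** Substitute both estimates into (A.2), add the computable error bound $pe^\varepsilon K(\Delta(\varepsilon)+2\tau_1)$, and call the result $\delta^+(\varepsilon)$. Then
$$\delta_A(\varepsilon)\le\delta^+(\varepsilon)\le\delta_A(\varepsilon)+\frac\eta8pe^\varepsilon\,\mathbb P(S>\varepsilon-\eta_1)+\frac\tau2.$$
On the other hand,
$$\delta_A(\varepsilon-\eta/2)-\delta_A(\varepsilon)\ge p\,(e^{\varepsilon-\eta_1}-e^{\varepsilon-\eta/2})\,\mathbb P(S>\varepsilon-\eta_1)\ge\frac\eta8pe^\varepsilon\,\mathbb P(S>\varepsilon-\eta_1).$$
With (A.1), this gives $\delta(\varepsilon)\le\delta^+(\varepsilon)\le\delta(\varepsilon-\eta/2)+\tau$ on the grid. Between grid points, use the value at the left endpoint. The mesh is less than $\eta/2$ and $\delta$ is nonincreasing, so the theorem follows. ∎

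## B Proofs in Section 4

### B.1 Proof of Lemma 4.1

Write the $r$ summands as $F_i^{-1}(U_i)$ with independent uniform $U_i$. Call $i$ *low* if $U_i<p_0$ and *high* if $U_i>1-p_1$. Let $n_0,n_1$ be the two counts, and put $\lambda_0=rp_0$, $\lambda_1=rp_1$. Except with probability $2e^{-\Lambda}$,
$$n_0\ge\lambda_0-\sqrt{2\Lambda\lambda_0},\qquad n_1\le\lambda_1+\sqrt{2\Lambda\lambda_1}+\Lambda.\tag{B.1}$$

Generate the summands in the following order.

1. Reveal the set of $n=n_0+n_1$ indices that are low or high, and the values of all other summands of $D$.
2. For each index in this set, draw a low value and a high value from their conditional laws.
3. Order the set uniformly at random.
4. Draw $n_1\sim\mathrm{Bin}(n,p_1/(p_0+p_1))$. Give the first $n_1$ indices their high values and the rest their low values.

Condition on steps 1–3. Then $D=D(n_1)$, with $D(j+1)\ge D(j)+b$. Suppose $n_1=j$ satisfies (B.1). Then $n-j-\ell\ge\lambda_0/2$, and $D(j)>x-\ell b$ implies $D(j+\ell)>x$. Moreover,
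$$\frac{\mathbb P(n_1=j)}{\mathbb P(n_1=j+\ell)}\le\Big(\frac{j+\ell}{\lambda_1}\cdot\frac{\lambda_0}{n-j-\ell}\Big)^\ell\le\Big(1+C\sqrt{\Lambda/\lambda}+C(\Lambda+\ell)/\lambda\Big)^\ell.$$
Sum over the $j$ that satisfy (B.1) and $D(j)>x-\ell b$, and then remove the conditioning. ∎

### B.2 Proof of Lemma 4.2

Let $G(x)=\mathbb P(D>x)+2e^{-\Lambda}$, and let $\nu_0$ be $\nu$ before rounding. Lemma 4.1 with $\ell=1$ gives $G(x-u^+(j))\le C(1+\Lambda2^j/r)G(x)$. Hence
$$(2\nu_0)*G\le C\sum_{j=j_0}^{2\Lambda}\big(k2^{-j}+\Lambda k/r\big)\,G\le CG.$$
Iterate this inequality and sum the exponential series. Rounding moves a sum of at most $2\Lambda$ atoms by at most $2\Lambda\gamma$. With $x'=x-2\Lambda\gamma$, we obtain
$$\mathbb E\,\mathcal E(x-D)\le C\,G(x'-d-\Lambda^2\varrho).$$

Let $j$ attain the maximum defining $\varrho$, and take $\ell=\lceil2\Lambda^2\sqrt{k2^{-j}}\rceil$. Since $k2^{-j}\ge1/16$,
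$$\ell\ge\Lambda,\qquad\ell q(j)\ge2\Lambda^2\varrho,\qquad r2^{-j}\ge\Lambda^2\ell^2/9.$$
Lemma 4.1 therefore applies with $b=q(j)$, and its factor is at most $e^{C/\sqrt\Lambda}\le2$. Thus
$$\mathbb E\,\mathcal E(x-D)\le C\,\mathbb P(D>x'-d+\Lambda^2\varrho)+\mathrm{negl}.$$
By (4.2), a union bound and Chebyshev's inequality, $\mathbb P(S_B\ge d-\Lambda^2\varrho)\ge1/2$. Since $S_B$ and $D$ are independent, the probability in the last display is at most $2\,\mathbb P(S_B+D>x')$. ∎

### B.3 Exponential sums as polynomials

Convolve the indicator of $[-3T/2,3T/2]$ with $\Lambda$ uniform densities on $[-T/(2\Lambda),T/(2\Lambda)]$. The result equals $1$ on $[-T,T]$ and vanishes outside $[-2T,2T]$. Multiply it by $e^{\mathrm ity}$ and expand in a Fourier series on $[-\pi T,\pi T]$. For $|t|\le T$ and $z=e^{\mathrm it/T}$, this gives
$$e^{\mathrm ity}=\sum_{j\in\mathbb Z}b(Ty-j)z^j,\qquad b(v)=\frac{\sin(3v/2)}{\pi v}\Big(\frac{\sin(v/2\Lambda)}{v/2\Lambda}\Big)^\Lambda.\tag{B.2}$$
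The terms with $|Ty-j|>8\Lambda$ contribute at most $4^{-\Lambda}$.

Thus the transform of a measure with $n$ atoms in $[-R,R]$, and mass at most $N$, agrees on $[-T,T]$ up to negligible error with a Laurent polynomial in $z$ of degree $O(TR+\Lambda)$. Forming it costs $\widetilde O(n+TR)$ operations. The points of $\mathbb T$ correspond to roots of unity of order $32\Lambda T=\widetilde O(1/\gamma)$. After reducing exponents modulo this order, one FFT evaluates a polynomial on all of $\mathbb T$.

### B.4 Proof of Lemma 4.3

Let $\varphi_i^\circ$ be the characteristic function of $X_i^\circ$. Since $\Gamma_i=\mathbb E|e^{\mathrm itX_i}-\varphi_i|^2$ and the core has probability at least $1/2$,
$$|\varphi_i^\circ-\varphi_i|^2\le2\Gamma_i,\qquad1-|\varphi_i^\circ|^2\le2\Gamma_i.$$
The identity $2W_i=\Gamma_i+|\varphi_i-e^{\mathrm itc_i}|^2$ then gives
$$W_i\le3\Gamma_i+|\varphi_i^\circ-e^{\mathrm itc_i}|^2.\tag{B.3}$$
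Recall that $1-\cos y\ge y^2/3$ for $|y|\le2$. For narrow $i$ and $|t|\le T$, it follows that
$$|\varphi_i^\circ-e^{\mathrm itc_i}|^2\le t^2\,\mathrm{Var}X_i^\circ\le\tfrac32(1-|\varphi_i^\circ|^2),$$
so $W_i\le6\Gamma_i$. Define
$$\Gamma^\circ=\sum_{\text{narrow}}W_i+\sum_{\text{wide}}(1-|\varphi_i^\circ|^2).$$
This function does not depend on the wide centers, and $\Gamma^\circ\le48\Lambda$ on $\Omega$.

**The size of $\Omega$.** Write $\Gamma^\circ(t)=\int(1-\cos ty)\,\rho(dy)$. The measure $\rho$ is the sum of the laws of $\xi_i$ for narrow $i$ and the symmetrized laws of $X_i^\circ$ for wide $i$. We claim that
$$M_0:=\int\min(1,T^2y^2)\,\rho(dy)\ge c(M-2).$$
For narrow $i$, the median of $X_i$ is zero, so $|\xi_i|\ge|c_i|$ with probability at least $1/2$. This gives $\mathbb E\min(1,T^2X_i^2)\le6\,\mathbb E\min(1,T^2\xi_i^2)$. For wide $i$, the variable $X_i^\circ$ has mass at least $3/16$ beyond $1/T$ on one side of zero, and mass at least $7/16$ on the opposite closed half-line. These two observations prove the claim.

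For $y\ne0$ and $\mu>0$,
$$\int_{-2T}^{2T}\exp\Big(-\frac{\mu(1-\cos ty)}{\min(1,T^2y^2)}\Big)dt\le\frac{CT}{\sqrt\mu}.$$
Indeed, use the quadratic bound on the cosine if $T|y|\le1$, and integrate period by period otherwise. Apply Jensen's inequality with the probability measure $\min(1,T^2y^2)\rho(dy)/M_0$ and $\mu=M_0/(200\Lambda)$. This bounds $\int_{-2T}^{2T}e^{-\Gamma^\circ/(200\Lambda)}dt$ and yields
$$\mathrm{Leb}\{|t|\le2T:\Gamma^\circ(t)\le200\Lambda\}\le CT\sqrt{\Lambda/M}.\tag{B.4}$$
For $M\le4$, (B.4) is trivial. The first assertion follows.

**Choosing the centers.** Suppose $\theta\le1$. There are at most $2M$ wide indices, and each has a core of radius at most $4(\mathbb EX_i^2)^{1/2}$. The polynomials for their $\varphi_i^\circ$ therefore have total degree $O(k\Lambda+T\sqrt M)=\widetilde O(N+1/\gamma)$. Form each $|\varphi_i^\circ|^2$ by FFT, and treat the narrow indices as a single exponential sum. This evaluates $\Gamma^\circ$ on $\mathbb T$ within the stated cost.

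Let $\Omega^\circ\subset\mathbb T$ be the set where the computed value is at most $100\Lambda$. It contains $0$. For each wide $i$, choose an atom $c_i$ of $X_i^\circ$ that minimizes, up to negligible error,
$$\sum_{t\in\Omega^\circ}|\varphi_i^\circ(t)-e^{\mathrm itc}|^2.\tag{B.5}$$

Only $\mathrm{Re}\sum_{t\in\Omega^\circ}\varphi_i^\circ(t)e^{-\mathrm itc}$ depends on $c$. To evaluate it, first compute the periodic sequence $n\mapsto\sum_{t\in\Omega^\circ}e^{\mathrm itn/T}$ by one FFT. For each $i$, correlate the coefficients of $\varphi_i^\circ$ with a segment of this sequence of comparable length. By (B.2), each candidate atom then needs only $O(\Lambda)$ terms. The total cost is $\widetilde O(N+1/\gamma)$.

The mean of (B.5) over $c\sim X_i^\circ$ is $\sum_{t\in\Omega^\circ}(1-|\varphi_i^\circ(t)|^2)$. Hence $W^\circ=\sum_{\text{wide}}|\varphi_i^\circ e^{-\mathrm itc_i}-1|^2$ satisfies
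$$\sum_{t\in\Omega^\circ}W^\circ(t)\le101\Lambda\,\#\Omega^\circ.$$

Both $\sqrt{\Gamma^\circ}$ and $\sqrt{W^\circ}$ are $C$-Lipschitz. Each is an $L^2$ norm of a function of $t$ whose derivative is bounded through $\sum\mathbb EX_i^2\le2$. Therefore the point of $\mathbb T$ nearest to any $t\in\Omega$ belongs to $\Omega^\circ$. Also, the disjoint intervals of length $\pi/(16\Lambda)$ centered at the points of $\Omega^\circ$ lie in the set in (B.4). It follows that
$$\int_\Omega W^\circ\,dt\le\frac C\Lambda\sum_{t\in\Omega^\circ}(1+W^\circ(t))\le C\Lambda\cdot T\sqrt{\Lambda/M}.$$
On $\Omega$ we have $\sum W_i\le48\Lambda+W^\circ$, which completes the proof. ∎

### B.5 A localized Fourier bound

Put $s=2q_0+2/T$, and call a real number *big* if its absolute value exceeds $s$. We have $|c_i|\le s/2$, so $\xi_i$ can be big only if $|X_i|>q_0$.

For positive measures, write $\mu\preceq\mu'$ if $\mu((y,\infty))\le\mu'((y,\infty))$ for all $y$. Convolution preserves this order. Let $\nu_s$ be $\nu$ shifted right by $s$, and let $\beta_i$ be the law of $\xi_i$ restricted to big values. Then
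$$\beta_i(\mathbb R)\le\frac1{8k},\qquad\beta_i\preceq\nu_s/k.\tag{B.6}$$
For the second bound, assign the event $X_i<-q_0$ to the atom of $\nu_s$ at level $j_0$. For $j>j_0$, assign the event $u^+(j-1)<X_i\le u^+(j)$ to the atom at level $j$. By (4.1), these atoms have enough mass, and each lies to the right of the values of $\xi_i$ assigned to it.

For narrow $i$, $c_i^2\le2\,\mathbb E[X_i^2;|X_i|\le1/T]$. For wide $i$, $|c_i|\le q(4)$. Together with (4.2), these bounds give
$$\sum_i\mathbb E[\xi_i^2;|\xi_i|\le s]\le C(\Lambda\varrho^2+T^{-2}),\qquad\Big|\sum_i\big(c_i+\mathbb E[\xi_i;|\xi_i|\le s]\big)-d\Big|\le Cs.\tag{B.7}$$

A *hybrid* is an independent sum $V=\sum_{i\in B}V_i$ in which each $V_i$ is $X_i$ or $\widetilde X_i$, with at most one exception. The exceptional term may be the constant $c_i$, or $\widetilde X_i$ with its Poisson intensity multiplied by a number in $[0,1]$.

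**Lemma B.1.** *Let $V$ be a hybrid. Let $\kappa$ be a signed measure on $[-2s,2s]$ of total variation at most $4$. Let $\beta$ be a signed measure with $|\beta|\preceq\nu_s^{*l}$ for some $l\in\{0,1,2\}$. Then*
$$\Big|\iint\mathbb E\psi_h(V+y+y'-x)\,\kappa(dy)\,\beta(dy')\Big|\le Ch^2\,\mathcal E(x)\int_\Omega|\widehat\kappa(t)|\,dt+\mathrm{negl}.$$

*Proof.* Each $V_i-c_i$ consists of at most one ordinary jump, either $\xi_i$ or its truncation, and possibly some Poisson jumps. Let $n$ be the number of big jumps and $Y$ their sum. By independence, as measures,
$$\mathbb P(n=j,\ Y\in\cdot)\le\frac1{j!}\Big(\sum_i\beta_i\Big)^{*j}\preceq\frac{\nu_s^{*j}}{j!}.\tag{B.8}$$
In particular, $\mathbb P(n>\Lambda)$ is negligible.

Condition on the big jumps and their sources, with $n\le\Lambda$. The remainder $V'=V-Y$ is then a constant plus an independent sum. Its terms are ordinary jumps conditioned not to be big, and compound Poisson variables with jumps of size at most $s$.

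*Concentration.* Conditioning changes the mean of each remaining ordinary jump by $O(s/k)$. The deleted jumps and the exceptional term change the total mean by $O(\Lambda s)$. By (B.7) and Bernstein's inequality,
$$|V'-d|\le C\Lambda(\varrho+1/T)\quad\text{except with probability }2e^{-\Lambda}.\tag{B.9}$$

*Fourier decay.* We have $|\varphi_i|\le1-\Gamma_i/2$. Comparing the variances of $e^{\mathrm it\xi_i}$ and $e^{\mathrm it\xi_i\mathbf 1\{|\xi_i|\le R_i\}}$ gives
$$\Gamma_i\le2(1-|1-\alpha_i|^2)+4\,\mathrm{Re}\,\omega_i.$$
Excluding big values changes the characteristic function of an ordinary jump, and the exponent of a Poisson part, by $O(1/k)$. Thus every nonexceptional index whose ordinary jump is not big contributes a factor of modulus at most $\exp(-\Gamma_i/4+C/k)$. At most $\Lambda+1$ indices are left out, and each $\Gamma_i\le1$. So the conditional characteristic function of $V'$ has modulus at most $e^{-\Lambda}$ on $[-T,T]\setminus\Omega$.

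By Fourier inversion and (4.4), for every $y'$,
$$\Big|\int\mathbb E\big[\psi_h(V'+Y+y+y'-x)\mid\text{big jumps}\big]\,\kappa(dy)\Big|\le Ch^2\int_\Omega|\widehat\kappa|\,dt+\mathrm{negl}.$$
By (B.9) and the support of $\psi_h$, the left side is negligible unless
$$Y+y'>x-d-C\Lambda(\varrho+1/T)+h.$$

We bound the mass of this event using (B.8) and $|\beta|\preceq\nu_s^{*l}$. Replacing $\nu_s$ by $\nu$ costs a shift of at most $(\Lambda+2)s\le C\Lambda(\varrho+1/T)$. Since $C\Lambda\varrho\le\Lambda^2\varrho$ and $C\Lambda/T\le h$, the mass is at most
$$\sum_{j\le\Lambda}\frac1{j!}\nu^{*(j+l)}\big((x-d-\Lambda^2\varrho,\infty)\big)\le2\,\mathcal E(x).$$
The last step uses $1/j!\le2\cdot2^{j+l}/(j+l)!$. ∎

### B.6 Proof of Proposition 4.4

If $\theta>1$, apply Lemma B.1 to $V=S_B$, with $\kappa$ and $\beta$ the unit mass at zero. By Lemma 4.3, the coefficient of $\mathcal E(x)$ is at most $Ch^2T\sqrt{\Lambda/M}\le C\Lambda^{5/2}\gamma$. So $e_h=0$ is accurate enough. From now on, assume $\theta\le1$.

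**Computation.** Represent each $1-\alpha_i$ by a polynomial as in Appendix B.3. By (4.7), their total degree is $\widetilde O(N+1/\gamma)$, and a balanced tree of FFT multiplications finds their product at that cost. Each exact factor has modulus at most $1$, so the error on $[-T,T]$ stays negligible.

Represent $\sum\omega_i$ by one further polynomial. Evaluate both polynomials on $\mathbb T$ and form (4.6) pointwise. Since $\psi_h$ is piecewise polynomial, each $\widehat\psi_h(t)$ costs $\Lambda^{O(1)}$ operations. One FFT of length $32\Lambda/\gamma$ then evaluates (4.8).

The variable $\widetilde S_B$ has the same mean as $S_B$, variance at most $C$, and jumps of size at most $1$. It is therefore within $\Lambda$ of $\mathbb ES_B$ except with negligible probability. Formula (4.8) is the expectation of the truncated Fourier series of the $32\Lambda$-periodization of $\psi_h$. By (4.4),
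$$e_h(x)=\mathbb E\psi_h(\widetilde S_B-x)+\mathrm{negl}\qquad\text{for }|x-\mathbb ES_B|\le3\Lambda.$$

**The error of one replacement.** Replace $X_i$ by $\widetilde X_i$ one index at a time. We have
$$(1-\alpha_i)e^{-\omega_i}-(1-\alpha_i-\omega_i)=\alpha_i\omega_i+\omega_i^2\int_0^1(1-u)(1-\alpha_i)e^{-u\omega_i}\,du.\tag{B.10}$$
The $i$-th replacement therefore changes the law of the sum by a combination, with total weight $3/2$, of hybrid laws convolved with the signed measures whose transforms are $\alpha_i\omega_i$ or $\omega_i^2$.

We may assume $R_i<1$, since otherwise $\omega_i=0$. Then (4.5) implies
$$\frac1k\le\min\Big(a_i,\frac{\theta^2}{a_i}\Big),\qquad\mathbb P(|\xi_i|>R_i)\le\min\Big(2a_i,\frac{\theta^2}{a_i}\Big).\tag{B.11}$$
The probability bound $\theta^2/a_i$ is Markov's inequality. The bound $2a_i$ is trivial for wide $i$. For narrow $i$, it holds because $|\xi_i|>2/T$ forces $|X_i|>1/T$.

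Split $\alpha_i=\alpha_i'+\alpha_i''$ and $\omega_i=\omega_i'+\omega_i''$, where double primes collect the big values of $\xi_i$. The singly primed parts are transforms of measures on $[-s,s]$ of variation at most $2$. By (B.6), the doubly primed parts are transforms of measures whose variations are $\preceq(2/k)\nu_s$.

For $|t|\le T$, we claim that
$$|\alpha_i'|+|\omega_i'|\le C\sqrt{a_iW_i},\qquad|\omega_i'|\le C\sqrt{\theta^2W_i/a_i}.\tag{B.12}$$
For any event $A$, the Cauchy–Schwarz inequality gives
$$|\mathbb E[1-e^{\mathrm it\xi_i};A]|\le\sqrt{2\,\mathbb P(A)\,W_i}.$$
Together with (B.11), this handles $\omega_i'$. It also handles $\alpha_i'$ for wide $i$, and the part of $\alpha_i'$ outside the core for narrow $i$.

The core of a narrow index lies in $\{|\xi_i|\le\min(s,R_i)\}$, and $\xi_i$ has mean zero on it. Its contribution to $\alpha_i'$ is therefore at most $t^2\,\mathbb E[\xi_i^2;\text{core}]/2$. This is bounded both by $a_i/2$ and by $3W_i/2$, which proves (B.12).

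Now expand $\alpha_i\omega_i$ and $\omega_i^2$ into primed and doubly primed factors, and apply Lemma B.1 to each product. The primed factors form $\kappa$. The doubly primed factors form $\beta$, after we extract a scalar $2/k$ from each.

By (B.11) and (B.12), one factor of each product, taken from $\omega_i$, contributes at most $C\sqrt{\theta^2(W_i+1/k)/a_i}$. The other contributes at most $C\sqrt{a_i(W_i+1/k)}$. Hence the $i$-th replacement changes the expectation of $\psi_h(\cdot-x)$ by at most
$$Ch^2\theta\,\mathcal E(x)\int_\Omega\Big(W_i(t)+\frac1k\Big)dt+\mathrm{negl}.$$

**Summation.** Sum over $i$ and use Lemma 4.3. The coefficient of $\mathcal E(x)$ is at most
$$Ch^2\cdot\frac{\gamma\sqrt M}h\cdot\frac{\Lambda^{3/2}\,T}{\sqrt M}=C\Lambda^{7/2}\gamma.\qquad∎$$

### B.7 Proof of Proposition 4.5

There are at most $\Lambda$ scales. Bernstein's inequality gives $\mathbb P(|S_B-\mathbb ES_B|>y)\le2e^{-y}$ for $y\ge\Lambda$. By (4.3) and Proposition 4.4, for $x\in\mathcal G$,
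$$\Pi_{S_B}(x)\le U(x)\le\Pi_{S_B}(x-2\gamma)+2\Lambda^5\gamma\,\mathcal E(x-2\gamma)+2\zeta.\tag{B.13}$$
At the right endpoint of $\mathcal G$, the first two terms of the upper bound are negligible. For the envelope, this holds because $|d-\mathbb ES_B|\le1/8$ and $\Lambda^2\varrho\le1$, so only its terms with $n>\Lambda$ contribute. Thus $0\le\min U\le3\zeta$.

The function $\underline U$ is found by a lower convex hull computation. It is piecewise linear with vertices in $\mathcal G$. It has slope $-1$ to the left of $\mathcal G$ and equals $\min U$ to the right. Its slope increments therefore define the probability law of $Z_B$. Since $\Pi_{S_B}$ is a competitor in the definition of $\underline U$, we have $\underline U\ge\Pi_{S_B}$.

It follows that, for all real $x$,
$$\Pi_{S_B}(x)-3\zeta\le\Pi_{Z_B}(x)\le\Pi_{S_B}(x-3\gamma)+2\Lambda^5\gamma\,\mathcal E(x-3\gamma)+3\zeta.$$
The upper bound has three cases.

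- Within the range of $\mathcal G$, apply (B.13) at the grid point to the left of $x$.
- To the right of $\mathcal G$, $\Pi_{Z_B}(x)=0$.
- To the left of $\mathcal G$, apply (B.13) at the left endpoint. Here $\Pi_{Z_B}$ has slope $-1$, and $\Pi_{S_B}(y)=\mathbb ES_B-y+\mathrm{negl}$.

Substitute $x-D$ for $x$ and take expectations. By Lemma 4.2 and (3.2),
$$\begin{aligned}\Pi_{Z_B+D}(x)&\le\Pi_{S_B+D}(x-3\gamma)+C\Lambda^5\gamma\,\mathbb P\big(S_B+D>x-(2\Lambda+3)\gamma\big)+4\zeta\\&\le\Pi_{S_B+D}(x-\Lambda^6\gamma)+4\zeta.\end{aligned}$$
So $Z_B+D$ is a $(\Lambda^6\gamma,4\zeta)$-approximation of $S_B+D$.

Replace the blocks in order of decreasing class. When a block of class $r$ is replaced, all variables of rank at most $r$ are still unchanged, so the preceding bound and Fact 2 apply. Round the leaders last, at a shift of $\gamma$ each. The total shift is at most $(8\Lambda^{14}+4\Lambda^7)\gamma\le\eta$. The total additive error, including clipping, is at most $33\Lambda^8\zeta\le\tau$.

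The algorithm performs $O(\Lambda)$ sorts and calls Proposition 4.4 at most $8\Lambda^9$ times. It then convolves $O(\Lambda^8)$ sequences of length $O(\Lambda/\gamma)$. This gives the stated cost and support size. ∎

### B.8 Proof of Proposition 4.6

Center, clip and rank the variables as in Section 4.1. This uses $O(m\Lambda)$ quantile queries. Round each leader up to $\gamma\mathbb Z$.

Let $n=\lceil\gamma^{-1/2}\rceil$. For every other index $i$, take as knots the points
$$\pm\frac bn\,u_i^\pm(j),\qquad F_i^{-1}\Big(2^{1-j}\frac bn\Big),\qquad F_i^{-1}\Big(1-2^{1-j}\frac bn\Big),\qquad1\le b\le n,\quad2\le j\le2\Lambda,$$
where the quantiles are those of the clipped variable. The knots include $0$ and both clipping points. Let $X_i'$ be the mean-preserving random rounding of $X_i$ to its two adjacent knots. Its law is determined by the mass and first moment of each cell. The total cost is $\widetilde O(m/\sqrt\gamma+1/\gamma)$.

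The function $\Pi_{X_i'}$ interpolates $\Pi_{X_i}$ linearly between knots. On an open cell, their difference is at most the width of the cell times its mass. Put $u_i^\pm(1)=0$. A cell between $\pm u_i^\pm(j-1)$ and $\pm u_i^\pm(j)$ has width at most $u_i^\pm(j)/n$ and mass at most $2^{1-j}/n$. For $i$ in class $r$, therefore,
$$0\le\Pi_{X_i'}(x)-\Pi_{X_i}(x)\le2\gamma\sum_{j,\pm}2^{-j}q(j)\,\mathbf 1\{0<\pm x<u^\pm(j)\}.$$

Write $\lambda=r2^{-j}$. Lemma 4.1 with $\ell=1$ gives, for either sign,
$$\mathbb P\big(0<\pm(x-D)<u^\pm(j)\big)\le C\big(\sqrt{\Lambda/\lambda}+\Lambda/\lambda\big)\,\mathbb P(D>x)+2e^{-\Lambda}.$$
For the minus sign the lemma requires $\lambda\ge32(\Lambda+1)$. When this fails, the bound holds because the event implies $D>x$.

By (4.1), $2^{-j}q(j)\le(\lambda/r)\min(1,\sqrt{2/\lambda})$. Also $\mathbb P(D>x)\le2\,\mathbb P(X_i+D>x)$, since $X_i$ has median zero. Summing over $j$ gives
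$$0\le\Pi_{X_i'+D}(x)-\Pi_{X_i+D}(x)\le\frac{C\Lambda^2\gamma}r\,\mathbb P(X_i+D>x)+\mathrm{negl}.$$
By (3.2), this replacement costs a shift of $C\Lambda^2\gamma/r$.

Replace the variables in order of decreasing class, and the leaders last. There are at most $\Lambda$ classes, and class $r$ has at most $8\Lambda r$ members. The total shift is at most $(C\Lambda^4+4\Lambda^7)\gamma\le\eta$, and the total additive error is negligible.

Finally, clipping does not increase variance. Rounding a non-leader adds variance at most $\gamma\sum_{j,\pm}2^{1-j}u_i^\pm(j)^2\le C\Lambda\gamma\,\mathbb EX_i^2$. A rounded leader has variance at most $2\,\mathrm{Var}X_i+2\gamma^2$. Hence $\sum\mathrm{Var}X_i'\le4$. Each $X_i'$ lies in an interval of length at most $2$, so the $X_i'/2$ satisfy (3.1). ∎
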